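\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Adaptive Thresholds Stabilize the False Alarm Rate:\\
Convex Order and Minimaxity of the Rank-Sum Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An alarm threshold estimated from a learning sample has a random false alarm rate. Thresholds adapted to a covariate have been proposed to raise the sensitivity for rare classes, in a model where the standardized measurement is independent of the covariate. We ask which threshold function keeps its nominal rate most reliably. For thresholds and classes defined by sample quantiles we prove a comparison theorem in convex order, valid for every sample size. At a given level the constant threshold is the least reliable rule, and thresholding the sum of the two ranks is the most reliable one. A best rule also exists under constraints on the sensitivity, or on the level when independence fails. For every continuous convex loss, a rank-sum rule is exactly minimax among all estimators of a monotone threshold. The minimax relative mean squared error at a small level $\alpha$ is asymptotic to $4\sqrt2/(3n\sqrt\alpha)$, against $1/(n\alpha)$ for constant thresholds. Run lengths and estimation from residuals are treated as well.
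\end{abstract}

\section{Introduction}

Consider a stream of standardized measurements $U_t$, each accompanied by a covariate $Z_t$ such as a risk factor, and suppose that an alarm is raised when $U_t>c(Z_t)$. \citet{SRR} introduced threshold functions $c(\cdot)$ which move sensitivity to rare classes while keeping the overall false alarm rate $\alpha$. \citet{S25} estimates such functions by quantiles of a pooled learning sample of size $n$, proves central limit theorems for the thresholds, and describes by linear inequalities a set of rules with prescribed power. Further limit theorems and concentration bounds for estimated threshold functions are given in \citet{S26}.

A user has one learning sample, and therefore works with the false alarm probability given that sample. We call it the \emph{realized rate} $W$. For a constant threshold placed at an order statistic, $W$ has a beta law, \citet{Wilks}. The same law holds for the multivariate blocks of \citet{Tukey}, and it underlies the conditional guarantees of conformal inference, \citet{Vovk} and \citet{Bates}. It shows that $W$ is close to $\alpha$ in relative terms only if $n\alpha$ is large, a well known difficulty of nonparametric control charts, \citet{AK}.

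An adaptive threshold requires several quantiles to be estimated, and often the class boundaries too. Does adaptation make the realized rate less reliable, and which threshold function is the most reliable one? We are not aware of earlier work on this question. We show that, for classes cut at sample quantiles, adaptation never hurts. The constant threshold has the largest realized rate in convex order, and a rule based on the sum of the ranks of $U_t$ and $Z_t$ has the smallest. No other monotone threshold estimator, whether smoothed, bootstrapped or randomized, has a smaller worst-case risk than the best rank-sum rule. In particular, a small level $\alpha$ can be learned with vanishing relative mean squared error if and only if $n\sqrt\alpha\to\infty$.

The gain comes from the independence of $U_t$ and $Z_t$ assumed in the model. The closest result known to us is due to \citet{Was}, who compute the variance of the estimated coincidence rate of two independent gravitational wave detectors. This corresponds to a rectangular alarm region, and for equal trigger rates their formula already shows the order $1/(n\sqrt\alpha)$. Our results compare all shapes of the region, for all convex losses and all $n$, and provide the matching lower bound over all monotone estimators. Adding independent $p$-values goes back to \citet{Edg}. The random variable studied below also occurs as the functional $P(X\le Y)$ of two Dirichlet processes, whose mean and variance are known, see \citet{Ferg} and \citet{Ben}. Sources of the tools used in the proofs are named where they are needed.

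Section~\ref{sec:meth} sets up the model and the rules. Section~\ref{sec:opt} contains the comparison theorem, the optimal rules and the consequences for run lengths. Minimaxity is the subject of Section~\ref{sec:mm}, estimated standardization that of Section~\ref{sec:res}, and Section~\ref{sec:ex} gives numerical values. The proofs are collected in the appendix.

\section{Methodology}\label{sec:meth}

We use the no-change model of \citet{S25}, in which the raw measurements are $X_t=\mu(Z_t)+\sigma(Z_t)U_t$. Up to Section~\ref{sec:res} the $U_t$ are regarded as observed. Large values of the real covariate $Z_t$ stand for high risk.

\medskip\noindent
\textbf{Assumption (A1):} The pairs $(U_t,Z_t)$, $t\ge1$, are i.i.d., and $U_t$ and $Z_t$ are independent with unknown continuous c.d.f.s $\Psi$ and $G$.
\medskip

A discrete covariate fits this assumption after ties are broken at random. For a threshold function $\hat c(\cdot)$ computed from the first $n$ pairs, the realized rate is
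\[
W(\hat c)=\int[1-\Psi(\hat c(z))]\,dG(z),
\]
and $EW(\hat c)$ is the \emph{level} of the rule. We write $W\cx W'$ if $Ef(W)\le Ef(W')$ for all continuous convex $f$ on $[0,1]$. Then the two levels equal a common $\alpha$, and $W$ is at least as good as $W'$ in terms of the variance, the mean deviation from $\alpha$, and the mean excess over any tolerance limit.

\subsection{Proposed decision rules}

Put $N=n+1$. Let $U_{[1]}>\dots>U_{[n]}$ be the ordered learning sample, and put $U_{[0]}=\infty$ and $U_{[N]}=-\infty$. A new pair $(u,z)$ has the descending ranks
\[
R(z)=1+\#\{t\le n:Z_t\ge z\},\qquad S(u)=1+\#\{t\le n:U_t\ge u\}.
\]
Each fixed vector $\lambda\in\{0,\dots,N\}^N$ defines a \emph{rank rule}
\[
\hat c_\lambda(z)=U_{[\lambda_{R(z)}]},
\]
which raises an alarm if and only if $S(u)\le\lambda_{R(z)}$. The constant threshold $U_{[r]}$ corresponds to $\lambda=(r,\dots,r)$. If classes are cut at sample quantiles of $Z$, as in the data analysis of \citet{S25}, then the class frequencies are not random. The estimated proportional and $\gamma$-proportional rules are then rank rules, with $\lambda$ constant on each class.

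The probabilities of the $N$ intervals between successive order statistics form a vector which is uniform on the simplex. Hence $W_\lambda=W(\hat c_\lambda)$ satisfies
\begin{equation}\label{eq:W}
W_\lambda=\sum_{i=1}^N\sum_{j=1}^{\lambda_i}D_iD_j',
\end{equation}
where $D$ and $D'$ are independent Dirichlet$(1,\dots,1)$ vectors of length $N$. Since $D$ is exchangeable, sorting $\lambda$ does not change this law. We may therefore restrict $\lambda$ to the set $\calY_N$ of nonincreasing vectors in $\{0,\dots,N\}^N$. We identify $\lambda$ with its alarm region, the Young diagram $\{(i,j):1\le j\le\lambda_i\}$, and write $|\lambda|$ for the number of its cells.

With $L=|\lambda|$ and $V(\lambda)=\sum_{(i,j)\in\lambda}(i+j-1)$,
\begin{equation}\label{eq:mom}
EW_\lambda=\frac{L}{N^2},\qquad
EW_\lambda^2=\frac{L^2+L+2V(\lambda)}{N^2(N+1)^2}.
\end{equation}
Indeed, $ED_iD_k=(1+\eins_{\{i=k\}})/(N(N+1))$, and the numbers of ordered pairs of cells sharing a row or a column are $\sum_{(i,j)\in\lambda}(2j-1)$ and $\sum_{(i,j)\in\lambda}(2i-1)$, respectively.

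The \emph{rank-sum rule} $\lambda^*(L)$ consists of the first $L$ cells of $\{1,\dots,N\}^2$ in the order of increasing $i+j$, with ties ordered by increasing $i$. For $L=k(k+1)/2$ and $k\le N$ it raises an alarm when
\[
R(Z_t)+S(U_t)\le k+1 .
\]

\section{Optimal threshold functions}\label{sec:opt}

\subsection{A sufficient condition for convex order}

By \eqref{eq:mom}, small rank sums give a small variance. Our main result shows that the rank sums control the whole distribution. Let
\[
A_\lambda(s)=\#\{(i,j)\in\lambda:i+j\le s\},\qquad s\in\mathbb Z .
\]

\begin{theorem}\label{th:cx}
Assume (A1). Let $\lambda,\rho\in\calY_N$ satisfy $|\rho|=|\lambda|$ and $A_\rho(s)\ge A_\lambda(s)$ for all $s$. Then
\[
W_\rho\cx W_\lambda .
\]
If $A_\rho=A_\lambda$, the two laws coincide. Otherwise $\Var W_\rho<\Var W_\lambda$.
\end{theorem}

Thus moving an alarm cell to a position with a smaller rank sum improves a rule for all convex losses at once. The proof splits the passage from $\lambda$ to $\rho$ into elementary steps. In each step the risk $Ef(W)$ drops by a positive multiple of $Ef''(W_\nu)$, where $\nu$ is a rank rule for a learning sample of size $n+2$.

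Both extremes can be identified. Write $L=rN+m$ with $0\le m<N$. The constant rule of level $L/N^2$ uses the threshold $U_{[r+1]}$ with probability $m/N$ and $U_{[r]}$ otherwise, the choice being made once. Denote its realized rate by $W_{\mathrm{const}}$. For $m=0$ this has the Beta$(r,N-r)$ law.

\begin{theorem}\label{th:ext}
Assume (A1). Every rank rule $\lambda$ with $|\lambda|=L$ satisfies
\[
W_{\lambda^*(L)}\cx W_\lambda\cx W_{\mathrm{const}} .
\]
\end{theorem}

In particular, the proportional rule on sample quantile classes is at least as reliable as the constant rule of the same level, whatever the imbalance of the classes.

\subsection{Computing optimal solutions}

At small levels the rank-sum rule never raises an alarm for low-risk cases, and its level relies on independence. Both features can be controlled by constraints, and an optimal rule still exists.

Given $R(Z_t)=i$, the false alarm probability is $\lambda_i/N$, and the power against a fixed alternative law of $U_t$ is nondecreasing in $\lambda_i$. Conditional power requirements, such as those in \citet[Section~3]{S25}, therefore take the form $\lambda_i\ge\ell_i$. Limits on the conditional false alarm rates take the form $\lambda_i\le h_i$. Let $\ell\subset h$ be elements of $\calY_N$ with $|\ell|\le L\le|h|$. Define $\lambda^*(L;\ell,h)$ by adding to $\ell$ the first $L-|\ell|$ cells of $h\setminus\ell$, in the same order as before.

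The effect of dependence is measured by
\[
\kappa(\lambda)=\min_{1\le i\le N}(\lambda_i+i-1).
\]
Suppose that the first $N$ pairs are merely exchangeable and have no ties. For every $i$, an alarm implies $R\le i-1$ or $S\le\lambda_i$, and both ranks are uniform. So the level is at most $\kappa(\lambda)/N$. This is the discrete form of a known bound for two $p$-values, cf.\ \citet[Lemma~B.1]{VWW}. It is attained by listing in random order the points of a permutation which contains the cells $(i,\kappa+1-i)\in\lambda$, $1\le i\le\kappa$. We call $\kappa(\lambda)/N$ the \emph{worst-case level}.

\begin{theorem}\label{th:con}
Assume (A1).
\begin{itemize}
\item[(i)] We have $\lambda^*(L;\ell,h)\in\calY_N$. Among all rank rules with $|\lambda|=L$ and $\ell_i\le\lambda_i\le h_i$, $1\le i\le N$, this rule has the smallest realized rate in convex order.
\item[(ii)] Let $1\le k\le N$ and $L\le kN$. Among all $\lambda\in\calY_N$ with $|\lambda|=L$ and worst-case level at most $k/N$, the \emph{capped rank-sum rule} $\lambda^*(L;\emptyset,(k,\dots,k))$ has the smallest realized rate in convex order.
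\end{itemize}
\end{theorem}

The power inequalities usually have many solutions, and part (i) selects one without reference to a particular loss. Part (ii) gives the exact trade-off between reliability and robustness. To see its size, fix $\theta>1$ and let $\alpha=L/N^2\to0$, $n\alpha\to\infty$ and $k\sim\theta\alpha N$. The capped rule has $k$ cells on each diagonal $i+j=s$ that it meets, except for the first $k-1$ and possibly the last. Hence $V\sim L^2/(2k)$, and \eqref{eq:mom} gives
\[
\Var(W/\alpha)\sim\frac1{\theta n\alpha}.
\]
Accepting a worst-case level of $\theta\alpha$ is thus worth a learning sample $\theta$ times as large.

\subsection{Run lengths}

The sequential behaviour of the estimated rules is left open in \citet{S25}. Let $T_\lambda$ be the number of monitored observations up to and including the first false alarm.

\begin{theorem}\label{th:rl}
Assume (A1), and let $\lambda\in\calY_N$ have level $\alpha\in(0,1/2]$.
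\begin{itemize}
\item[(i)] If $W_\rho\cx W_\lambda$, then $(1-\alpha)^t\le P(T_\rho>t)\le P(T_\lambda>t)$ for all $t\in\mathbb N$.
\item[(ii)] For $s>0$, $ET_\lambda^s$ is finite if and only if $s<\kappa(\lambda)$. If $\kappa(\lambda)\ge2$ and $\lambda$ has $k$ nonzero entries, then
\begin{equation}\label{eq:arl}
ET_\lambda=n^2\sum_{m=0}^\infty\frac{(m+k-2)!}{m!\,\prod_{i=1}^k(m+\lambda_i+i-2)} .
\end{equation}
\end{itemize}
\end{theorem}

So each of the optimal rules has, within its class and at every horizon, the run length distribution closest to the nominal geometric one. For $\lambda=(r,\dots,r)$, \eqref{eq:arl} equals the familiar value $n/(r-1)$. For the rule $R+S\le3$ it equals $\pi^2n^2/6$.

\section{Nonparametric estimation and minimaxity}\label{sec:mm}

Rank rules ignore the numerical values of the data, and one might hope to do better by interpolation, tail fitting or resampling. Let $\calC_n$ be the class of all measurable, possibly randomized, estimators $\hat c(\cdot)$ with values in $[-\infty,\infty]$ which are nonincreasing in $z$. Monotonicity says that a higher risk never leads to a higher threshold. It excludes rules which oscillate between $\pm\infty$ and use the digits of $Z_t$ as a coin. Let $\calC_n^0\subset\calC_n$ consist of the estimators which are constant in $z$.

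\begin{theorem}\label{th:mm}
For every $n$ and every continuous convex $f$ on $[0,1]$,
\[
\inf_{\hat c\in\calC_n}\ \sup_{\Psi,G}\ Ef(W(\hat c))=\min_{0\le L\le N^2}Ef(W_{\lambda^*(L)}),
\]
where the supremum is over all laws satisfying (A1). For $\calC_n^0$ the minimax risk is $\min_{0\le r\le N}Ef(W_{(r,\dots,r)})$.
\end{theorem}

The lower bound uses absolutely continuous laws only, and the risk is continuous in total variation. Hence the theorem remains true if $\Psi$ and $G$ must have smooth positive densities. The statement for $\calC_n^0$ is included for comparison. It belongs to the classical theory of invariant estimation from one sample, see \citet{YC} for the distribution function. Our proof uses Ramsey's theorem to make an arbitrary procedure depend on order alone, an idea taken from \citet{MSM} and \citet{CDFS}.

Denote by $\calR_n(\alpha)$ and $\calR_n^0(\alpha)$ the minimax risks over $\calC_n$ and $\calC_n^0$ for the loss $f(w)=(w/\alpha-1)^2$.

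\begin{corollary}\label{cor:rate}
Let $\alpha=\alpha_n\to0$ as $n\to\infty$. Then $\calR_n(\alpha)\to0$ if and only if $n\sqrt\alpha\to\infty$, and $\calR_n^0(\alpha)\to0$ if and only if $n\alpha\to\infty$. Under the respective conditions,
\[
\calR_n(\alpha)\sim\frac{4\sqrt2}{3\,n\sqrt\alpha},\qquad\calR_n^0(\alpha)\sim\frac1{n\alpha}.
\]
\end{corollary}

\section{Extensions to estimation from residuals}\label{sec:res}

Now let a rank rule be computed from, and applied to, the residuals $\hat U_t=(X_t-\hat\mu_n(Z_t))/\hat\sigma_n(Z_t)$, where $\hat\mu_n$ and $\hat\sigma_n$ are obtained from the learning sample. Write $\tilde W_\lambda$ for its realized rate. If $\mu$, $\sigma$ and their estimators do not depend on $z$, the ranks are unchanged, so $\tilde W_\lambda=W_\lambda$. For conditional standardization we do not claim the exact ordering, but the reduction in sample size persists under the following conditions.

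\medskip\noindent
\textbf{Assumption (A2):} For some $u_0\ge1$ and $C<\infty$, the function $H=-\log(1-\Psi)$ is finite, positive and continuously differentiable on $[u_0,\infty)$, with $uH'(u)\le CH(u)$ there.

\medskip\noindent
\textbf{Assumption (A3):} $\displaystyle\eta_n:=\sup_z\frac{|\hat\mu_n(z)-\mu(z)|+|\hat\sigma_n(z)-\sigma(z)|}{\sigma(z)}=O_P(n^{-1/2})$.
\medskip

Normal, gamma, lognormal and $t$ laws satisfy (A2). Class-wise sample moments satisfy (A3) if $\mu$ and $\sigma$ are constant on finitely many fixed classes of positive probability and $U_t$ has mean zero, variance one and a finite fourth moment.

\begin{theorem}\label{th:res}
Assume (A1)--(A3), and let $\lambda\in\calY_N$ depend on $n$ with $1\le\lambda_1=o(n)$. Then
\[
\tilde W_\lambda/W_\lambda=1+O_P(n^{-1/2}\log n).
\]
In particular, if $\alpha\to0$ and $n\sqrt\alpha\to\infty$, then $\lambda=\lambda^*(\lfloor\alpha N^2\rfloor)$ satisfies
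\[
\tilde W_\lambda/\alpha=1+O_P\big((n\sqrt\alpha)^{-1/2}+n^{-1/2}\log n\big).
\]
\end{theorem}

The term due to standardization is the smaller one as soon as $\alpha\log^4n\to0$.

\section{Example}\label{sec:ex}

Table~\ref{tab} evaluates \eqref{eq:mom} and \eqref{eq:arl} for $n=999$. No simulation is involved, and the values hold for all $\Psi$ and $G$. The upper part follows the diabetes screening design of \citet{S25}, with $\alpha=0.1$ and the top decile of the covariate as the risk class. The two-class rules $(a,b)$ have $\lambda_i=a$ for $i\le100$ and $\lambda_i=b$ otherwise. They are the proportional rule and the power-optimal rule of that analysis, adjusted slightly to have level exactly $0.1$. The lower part uses a level typical of control charts.

\begin{table}[ht]
\centering
\begin{tabular}{llrrrr}
\toprule
$\alpha$&Rule&CV&$n_{\mathrm{eq}}$&$ET$&Worst-case level\\
\midrule
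0.1&Constant&0.095&999&10.09&0.100\\
&Proportional, $(892,12)$&0.090&1117&10.08&0.112\\
&Power-optimal, $(514,54)$&0.082&1329&10.07&0.154\\
&Rank-sum&0.063&2268&10.04&0.446\\
\midrule
0.002&Constant&0.706&999&999&0.002\\
&Capped rank-sum, $k=10$&0.321&4830&557&0.010\\
&Rank-sum&0.201&12293&521&0.062\\
\bottomrule
\end{tabular}
\caption{Coefficient of variation (CV) of the realized rate, the sample size $n_{\mathrm{eq}}=(1-\alpha)/(\alpha\,\mathrm{CV}^2)-2$ at which the beta law has the same CV, the average run length, and the worst-case level $\kappa/N$.}
\label{tab}
\end{table}

At the screening level the gain is moderate. At $\alpha=0.002$ the constant rule has twice the nominal average run length, and its run length has infinite variance. The rank-sum rule is as accurate as a constant threshold learned from twelve times as many observations. The last column shows what can be lost if standardization has not removed the dependence on the covariate. When this is a concern, the capped rule retains a large part of the gain.

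\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:opt}}

Let $\xi_i,\xi_j'$ be independent standard exponential variables. For integers $\lambda_1\ge\dots\ge\lambda_M\ge0$ put
\[
Q_\lambda=\sum_{i=1}^M\sum_{j=1}^{\lambda_i}\xi_i\xi_j',\qquad
\calL_\lambda(t)=Ee^{-tQ_\lambda},\qquad
d_i(\lambda)=\lambda_i+i-M-1 .
\]
Write $d(\lambda)$ for the multiset of the $d_i(\lambda)$. Up to a shift, it is the invariant by which \citet{GJW} classify Young diagrams with equal rook numbers. Lemma~\ref{lem:real} is an elementary fact of the kind used in that theory.

For $\lambda\in\calY_M$, define $W_\lambda$ by \eqref{eq:W} with $M$ in place of $N$. A vector of independent standard exponentials, divided by its sum, is Dirichlet and independent of the sum. Therefore
\begin{equation}\label{eq:QW}
EQ_\lambda^r=\Big(\frac{\Gamma(M+r)}{\Gamma(M)}\Big)^2EW_\lambda^r,\qquad r>-M .
\end{equation}

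\begin{lemma}\label{lem:lap}
Fix $t>0$ and put $e_x(v)=e^{-txv}$, $v\ge0$. With $d_i=d_i(\lambda)$ and $*$ denoting convolution on $[0,\infty)$,
\[
\calL_\lambda(t)=\int_0^\infty(e_{d_1}*\dots*e_{d_M})(v)\,\exp\Big(-\frac{e^{tv}-1}{t}\Big)\,dv .
\]
In particular, the law of $Q_\lambda$ depends only on the multiset $d(\lambda)$.
\end{lemma}

\begin{proof}
Let $Y_i=\xi_1+\dots+\xi_i$ and $\lambda_{M+1}=0$. For $\lambda_{i+1}<j\le\lambda_i$ the coefficient of $\xi_j'$ in $Q_\lambda$ is $Y_i$. Integrating out the $\xi_j'$ gives
\[
\calL_\lambda(t)=\int_{0<y_1<\dots<y_M}e^{-y_M}\prod_{i=1}^M(1+ty_i)^{-(\lambda_i-\lambda_{i+1})}\,dy .
\]
Substitute $1+ty_i=e^{t(v_1+\dots+v_i)}$ with $v\in(0,\infty)^M$. The product becomes $\exp(-t\sum_i\lambda_iv_i)$. The Jacobian matrix is triangular, with determinant $\exp(t\sum_i(M-i+1)v_i)$. Thus
\begin{equation}\label{eq:lap}
\calL_\lambda(t)=\int_{(0,\infty)^M}\exp\Big(-t\sum_{i=1}^Md_iv_i-\frac{e^{t(v_1+\dots+v_M)}-1}{t}\Big)\,dv ,
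\end{equation}
which is the assertion.
\end{proof}

\begin{lemma}\label{lem:real}
A multiset of $M$ integers equals $d(\lambda)$ for some $\lambda\in\calY_M$ if and only if its set of values is an interval of integers containing $-1$ or $0$.
\end{lemma}

\begin{proof}
The condition $\lambda\in\calY_M$ means that $d_1\le0$, $d_M\ge-1$ and $d_{i+1}\le d_i+1$ for all $i<M$. Such a sequence can reach a value $x\ge0$ only by passing through $0,\dots,x$. From a value $x<0$ it must pass through $x,\dots,-1$. This proves necessity. Conversely, list the nonnegative entries in increasing order, followed by the negative entries in increasing order. The resulting sequence satisfies the three conditions.
\end{proof}

The next identity is the central step.

\begin{lemma}\label{lem:step}
Let $\lambda,\rho\in\calY_N$. Suppose that $d(\rho)$ arises from $d(\lambda)$ by replacing two entries $a$ and $b\ge a+2$ with $a+1$ and $b-1$. Then there is $\nu\in\calY_{N+2}$ such that, for all polynomials $f$,
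\begin{equation}\label{eq:step}
Ef(W_\lambda)-Ef(W_\rho)=\frac{b-a-1}{N^2(N+1)^2}\,Ef''(W_\nu).
\end{equation}
Consequently, $W_\rho\cx W_\lambda$.
\end{lemma}

\begin{proof}
Adjoin $a+1$ and $b-1$ to $d(\lambda)$. By Lemma~\ref{lem:real} this does not change the set of values, so the enlarged multiset is $d(\nu)$ for some $\nu\in\calY_{N+2}$. We have
\[
e_a*e_b-e_{a+1}*e_{b-1}=(b-a-1)\,t^2\,e_a*e_b*e_{a+1}*e_{b-1},
\]
since $e_x$ has Laplace transform $1/(\zeta+tx)$ for large $\zeta$, and
\[
(\zeta+t(a+1))(\zeta+t(b-1))-(\zeta+ta)(\zeta+tb)=(b-a-1)t^2 .
\]
Convolve with the functions $e_x$ belonging to the other $N-2$ entries of $d(\lambda)$. The weight function in Lemma~\ref{lem:lap} does not depend on $M$, so integration against it yields
\[
\calL_\lambda(t)-\calL_\rho(t)=(b-a-1)\,t^2\calL_\nu(t),\qquad t>0 .
\]
All positive moments are finite. Taking right derivatives at $t=0$ gives
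\[
EQ_\lambda^r-EQ_\rho^r=(b-a-1)\,r(r-1)\,EQ_\nu^{r-2},\qquad r=2,3,\dots,
\]
and the left side vanishes for $r=0,1$. Apply \eqref{eq:QW} with $(M,r)=(N,r)$ on the left and with $(N+2,r-2)$ on the right. The factors $\Gamma(N+r)^2$ cancel, and \eqref{eq:step} follows for $f(w)=w^r$, hence for all polynomials.

The Bernstein polynomials of a continuous convex function are convex on $[0,1]$ and converge to it uniformly. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cx}]
We use the transfer argument familiar from the theory of majorization, and have to check that each intermediate multiset belongs to a rule in $\calY_N$. Since $d(\lambda)$ and $d(\rho)$ have equal sums, we can define, for $x\in\mathbb Z$,
\begin{align}
\Phi(x)&=\sum_i(d_i(\lambda)-x)_+-\sum_i(d_i(\rho)-x)_+\label{eq:phi1}\\
&=\sum_i(x-d_i(\lambda))_+-\sum_i(x-d_i(\rho))_+ .\label{eq:phi2}
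\end{align}
This function is integer valued and has finite support. Counting row by row gives
\[
\sum_i(\lambda_i+i-s)_+=|\lambda|-A_\lambda(s)+\sum_i(i-s)_+ ,
\]
so that $\Phi(x)=(A_\rho-A_\lambda)(x+N+1)$. The hypothesis is therefore equivalent to $\Phi\ge0$. If $m_\lambda(x)$ denotes the multiplicity of $x$ in $d(\lambda)$, then
\begin{equation}\label{eq:mult}
\Phi(x-1)-2\Phi(x)+\Phi(x+1)=m_\lambda(x)-m_\rho(x).
\end{equation}

We argue by induction on $\sum_x\Phi(x)$. If $\Phi=0$, then $d(\lambda)=d(\rho)$. By Lemma~\ref{lem:lap} and \eqref{eq:QW}, the bounded variables $W_\lambda$ and $W_\rho$ have the same moments and thus the same law.

Otherwise choose $a$ and $b\ge a+2$ with $\Phi(a)=\Phi(b)=0$ and $\Phi>0$ strictly between them. By \eqref{eq:mult}, $m_\lambda(a)>m_\rho(a)$ and $m_\lambda(b)>m_\rho(b)$. Let $d'$ arise from $d(\lambda)$ by replacing one $a$ and one $b$ with $a+1$ and $b-1$. With $d'$ in place of $d(\lambda)$, the function $\Phi$ becomes
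\[
\Phi'(x)=\Phi(x)-\eins_{\{a<x<b\}}\ge0 .
\]

We claim that $d'$ satisfies the condition of Lemma~\ref{lem:real}. Let $\{p,\dots,q\}$ be the set of values of $d(\rho)$. Every value of $d'$ is a value of $d(\lambda)$, and only $a$ and $b$ can have been lost. Suppose that $a$ is lost. Then $m_\lambda(a)=1$ and $m_\rho(a)=0$, so $a<p$ or $a>q$. In the second case \eqref{eq:phi1} would give $\Phi(a)\ge b-a>0$. Hence $a<p$, and \eqref{eq:phi2} together with $\Phi(a)=0$ shows that $a$ is the smallest value of $d(\lambda)$. Symmetrically, $b$ can be lost only if it is the largest value. So the values of $d'$ form an interval. Evaluating $\Phi'\ge0$ at its two endpoints shows that this interval contains $p$ and $q$, and therefore $-1$ or $0$.

Thus $d'=d(\lambda')$ for some $\lambda'\in\calY_N$. The induction hypothesis and Lemma~\ref{lem:step} give $W_\rho\cx W_{\lambda'}\cx W_\lambda$. Finally, $V(\lambda)-V(\rho)=\sum_s(A_\rho-A_\lambda)(s)$, so the statement on variances follows from \eqref{eq:mom}.
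\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:con}]
(i) Write $\lambda^*=\lambda^*(L;\ell,h)$. Suppose that the cell $(i,j)$ is added. Those of $(i-1,j)$ and $(i,j-1)$ which have positive coordinates lie in $h$ and have a smaller sum, so they belong to $\ell$ or were added earlier. Hence $\lambda^*\in\calY_N$. Since $\ell$ and $h$ are nonincreasing, a feasible vector remains feasible when sorted. For feasible $\lambda\in\calY_N$,
\[
A_\lambda(s)\le A_\ell(s)+\min\{L-|\ell|,\ A_h(s)-A_\ell(s)\}=A_{\lambda^*}(s),
\]
and Theorem~\ref{th:cx} applies.

(ii) Let $h=(k,\dots,k)$. The capped rule $\lambda^*$ has $\kappa(\lambda^*)\le\lambda_1^*\le k$. If $\kappa(\lambda)\le k$, then $\lambda\subset\{i\le a\}\cup\{j\le b\}$ for some $a,b\ge0$ with $a+b\le k$. Fix $s\ge2$ and put $e=(s-N-1)_+$. A cell with $i+j=s$ has $i,j>e$. Therefore $\lambda$ has at most $(a-e)_++(b-e)_+\le(k-e)_+$ such cells, and also at most $s-1$. The diagram $h$ has exactly $\min\{s-1,(k-e)_+\}$ of them. It follows that $A_\lambda\le\min\{L,A_h\}=A_{\lambda^*}$, and Theorem~\ref{th:cx} applies again.
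\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ext}]
The first inequality is Theorem~\ref{th:con}(i) with $\ell=\emptyset$ and $h=(N,\dots,N)$.

For the second, let $\bar\lambda\in\calY_N$ have $m$ entries $r+1$ and $N-m$ entries $r$. Denote by $\bar d_{(i)}$ and $d_{(i)}$ the increasing rearrangements of $d(\bar\lambda)$ and $d(\lambda)$. The increments of $\bar d_{(i)}$ equal $1$, except for at most one which equals $0$. By Lemma~\ref{lem:real} the increments of $d_{(i)}$ are at most $1$. So the integer sequence $\bar d_{(i)}-d_{(i)}$ decreases at most once, and then by one. In particular, no negative term follows a positive one. Its total sum is zero, so all its tail sums are nonnegative. Since
\[
\sum_i(d_{(i)}-x)_+=\max_{1\le l\le N+1}\sum_{i\ge l}(d_{(i)}-x),
\]
the function \eqref{eq:phi1} for the pair $(\bar\lambda,\lambda)$ is nonnegative. Theorem~\ref{th:cx} gives $W_\lambda\cx W_{\bar\lambda}$.

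If $m=0$, we are done. Otherwise $W_{\bar\lambda}=D_1'+\dots+D_r'+BD_{r+1}'$, where $B=D_1+\dots+D_m$ lies in $[0,1]$, has mean $m/N$ and is independent of $D'$. Replacing $B$ with a Bernoulli variable of the same mean produces $W_{\mathrm{const}}$ and does not decrease the mean of any convex function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rl}]
Given the learning sample, $T_\lambda$ is geometric with success probability $W_\lambda$. Hence $P(T_\lambda>t)=E(1-W_\lambda)^t$, and (i) follows from convexity and Jensen's inequality.

For (ii), the $s$th moment of a geometric variable with success probability $w\in(0,1]$ lies between two positive multiples of $w^{-s}$, and equals $1/w$ for $s=1$. So it suffices to study $EW_\lambda^{-s}$. Regard $\lambda$ as a vector of length $M$, where $k\le M\le N$, and put $b_i=\lambda_i+i-1$. Substituting $u_i=e^{-tv_i}$ in \eqref{eq:lap} and writing $x=u_1\cdots u_M$, we get
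\[
\calL_\lambda(t)=\int_{(0,1)^M}(tx)^{-M}\exp\Big(-\frac{1-x}{tx}\Big)\prod_{i=1}^Mu_i^{b_i-1}\,du .
\]
For $0<s<M$, Tonelli's theorem yields
\[
\Gamma(s)\,EQ_\lambda^{-s}=\int_0^\infty t^{s-1}\calL_\lambda(t)\,dt
=\Gamma(M-s)\int_{(0,1)^M}(1-x)^{s-M}\prod_{i=1}^Mu_i^{b_i-s-1}\,du .
\]
This is infinite if $s\ge\min_{i\le M}b_i$. Otherwise the binomial series gives
\begin{equation}\label{eq:neg}
\Gamma(s)\,EQ_\lambda^{-s}=\sum_{m=0}^\infty\frac{\Gamma(m+M-s)}{m!\,\prod_{i=1}^M(m+b_i-s)},
\end{equation}
which is finite because the terms are $O(m^{-1-s})$.

We have $\kappa(\lambda)\ge1$ since $\lambda\ne\emptyset$. Also $\kappa(\lambda)<N$, since otherwise $|\lambda|\ge N(N+1)/2$ and $\alpha>1/2$. Taking $M=N$ and using \eqref{eq:QW}, we see that $EW_\lambda^{-s}$ is finite for $s<\kappa(\lambda)$ and infinite for $s=\kappa(\lambda)$, hence for all larger $s$. If $\kappa(\lambda)\ge2$, then $k\ge2$. Now \eqref{eq:neg} with $M=k$ and $s=1$, together with $EW_\lambda^{-1}=n^2EQ_\lambda^{-1}$, gives \eqref{eq:arl}.
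\end{proof}

\subsection{Proofs of Section~\ref{sec:mm}}

We use the product Ramsey theorem, \citet[Section~5.1]{GRS}, in the following form. Let $m\ge k\ge1$, and colour the pairs $(x,y)$ of $k$-element subsets of $\mathbb N$ with finitely many colours. Then there are $I,J\subset\mathbb N$ with $|I|=|J|=m$ such that all pairs with $x\subset I$ and $y\subset J$ have the same colour.

\begin{proof}[Proof of Theorem~\ref{th:mm}]
The rules $\hat c_\lambda$, $\lambda\in\calY_N$, belong to $\calC_n$, and their risks do not depend on $(\Psi,G)$. By Theorem~\ref{th:ext} it remains to show that every $\hat c\in\calC_n$ satisfies
\begin{equation}\label{eq:lb}
\sup_{\Psi,G}Ef(W(\hat c))\ge\min_{\lambda\in\calY_N}Ef(W_\lambda).
\end{equation}
We may assume $0\le f\le1$. Let $\omega$ be the modulus of continuity of $f$, and fix $\delta>0$ and an integer $m\ge2n+1$.

1) \emph{The colouring.} Let $x=\{x_1>\dots>x_{2n+1}\}$ and $y=\{y_1>\dots>y_{2n+1}\}$ be subsets of $\mathbb N$. Form an artificial learning sample with covariates $x_{2i}+\varepsilon_i$ and measurements $y_{2i}+\varepsilon_i'$, $1\le i\le n$. Here the $\varepsilon_i,\varepsilon_i'$ are independent and uniform on $(0,1)$, and the two lists are put in independent uniformly random orders. Compute $\hat c$ from this sample and let
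\[
\Lambda(x,y)=\{(i,j)\in\{1,\dots,N\}^2:\ y_{2j-1}>\hat c(x_{2i-1})\}.
\]
Since $\hat c$ is nonincreasing, $\Lambda(x,y)$ is a random element of $\calY_N$. Call its law $\pi_{x,y}$. Partition the set of probability vectors on $\calY_N$ into finitely many parts of $\ell^1$-diameter at most $\delta$, and colour $(x,y)$ by the part containing $\pi_{x,y}$. Choose $I$ and $J$ by the product Ramsey theorem, and fix one of the laws $\pi=\pi_{x,y}$ with $x\subset I$, $y\subset J$.

2) \emph{The distributions.} Let $G$ be uniform on $\bigcup_{a\in I}(a,a+1)$ and $\Psi$ uniform on $\bigcup_{a\in J}(a,a+1)$. Let $\calF$ be generated by the two unordered lists of integer parts of $Z_1,\dots,Z_n$ and of $U_1,\dots,U_n$. Let $\calE\in\calF$ be the event that each list has $n$ distinct entries, and that removing them splits $I$ and $J$ into $N$ nonempty blocks each. Number the blocks from the top as $I_1,\dots,I_N$ and $J_1,\dots,J_N$. On $\calE$, the rectangle
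\[
K_{ij}=[\min I_i,\max I_i]\times[\min J_j,\max J_j]
\]
has probability $w_{ij}=(|I_i|-1)(|J_j|-1)/m^2$ under $G\otimes\Psi$. Together these disjoint rectangles have probability $(1-(2n+1)/m)^2\ge1-(4n+2)/m$. Put $w_\lambda=\sum_{(i,j)\in\lambda}w_{ij}$, which is $\calF$-measurable.

3) \emph{Reduction to a rank rule.} Work on $\calE$. Let $x^+$ consist of the integer parts of the $Z_t$ and the points $\max I_i$. Define $x^-$ with $\min I_i$ instead, and define $y^\pm$ in the same way. Given $\calF$, the learning sample has the law of the artificial sample in step 1. So the diagrams $\Lambda^\pm=\Lambda(x^\pm,y^\pm)$, both computed from the actual $\hat c$, have conditional laws $\pi_{x^\pm,y^\pm}$. Monotonicity gives $\Lambda^-\subset\Lambda^+$, whence
\[
P(\Lambda^-\ne\Lambda^+\mid\calF)\le E(|\Lambda^+|-|\Lambda^-|\mid\calF)\le N^2\delta .
\]
Again by monotonicity, an alarm is raised everywhere on $K_{ij}$ if $(i,j)\in\Lambda^-$, and nowhere on $K_{ij}$ if $(i,j)\notin\Lambda^+$. Thus $\Lambda^-=\Lambda^+$ implies $|W(\hat c)-w_{\Lambda^+}|\le(4n+2)/m$. The conditional law of $\Lambda^+$ is within $\delta$ of $\pi$, so on $\calE$
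\[
E[f(W(\hat c))\mid\calF]\ge\sum_{\lambda\in\calY_N}\pi(\lambda)f(w_\lambda)-\omega\Big(\frac{4n+2}m\Big)-(N^2+1)\delta .
\]
Since $\pi$ is not random and $f\ge0$,
\[
Ef(W(\hat c))\ge\min_{\lambda\in\calY_N}E[f(w_\lambda)\eins_\calE]-\omega\Big(\frac{4n+2}m\Big)-(N^2+1)\delta .
\]

4) \emph{The limit.} The positions of the integer parts within $I$ and $J$ are independent and uniform on $\{1,\dots,m\}$. Hence the right side does not depend on $I$ and $J$. Represent these positions as $\lceil m\upsilon\rceil$ with independent uniform variables $\upsilon$. As $m\to\infty$, almost surely $\calE$ eventually occurs, and $w_\lambda$ converges to the expression \eqref{eq:W} formed from the spacings of these variables. Letting $m\to\infty$ and then $\delta\to0$ proves \eqref{eq:lb}.

If $\hat c\in\calC_n^0$, then $\pi$ is supported on the diagrams $(r,\dots,r)$, and the minimum may be restricted to them. This gives the second assertion.
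\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The empty rule has risk $1$. For $L\ge1$ put $x=L/(\alpha N^2)$. By \eqref{eq:mom}, the risk of $\lambda^*(L)$ is $(x-1)^2+x^2v_L$, where
\[
v_L=\frac{N^2}{(N+1)^2}\Big(1+\frac{L+2V(\lambda^*(L))}{L^2}\Big)-1 .
\]
Let $L\to\infty$ with $L=o(N^2)$. The rule then occupies $k\sim\sqrt{2L}$ diagonals, so $V\sim k^3/3$. Since $1/N=o(L^{-1/2})$, we obtain $v_L\sim4\sqrt2/(3\sqrt L)$.

If $n\sqrt\alpha\to\infty$, take $L=\lfloor\alpha N^2\rfloor$. Then $(x-1)^2\le(\alpha N^2)^{-2}$ is negligible, and the risk is asymptotic to $4\sqrt2/(3n\sqrt\alpha)$.

Conversely, suppose that $\calR_n(\alpha)\to0$, and let $L$ attain the minimum in Theorem~\ref{th:mm}. Then $x\to1$ and $v_L\to0$. As $v_L\ge N^2(N+1)^{-2}(1+1/L)-1$, this forces $L\to\infty$. Hence $n\sqrt\alpha\to\infty$ and $L=o(N^2)$, and
\[
\calR_n(\alpha)\ge x^2v_L\sim\frac{4\sqrt2}{3n\sqrt\alpha}.
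\]
For $\calR_n^0(\alpha)$ the same argument applies with $x=r/(\alpha N)$ and with the relative variance $(N-r)/(r(N+1))$ of the beta law in place of $v_L$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:res}}

\begin{proof}[Proof of Theorem~\ref{th:res}]
Write $\hat\mu_n=\mu+a\sigma$ and $\hat\sigma_n=(1+b)\sigma$, so that $|a(z)|+|b(z)|\le\eta=\eta_n$. Since $\lambda_1=o(n)$ and $\Psi(2u_0)<1$, the event $\{\eta\le1/8,\ U_{[\lambda_1]}\ge2u_0\}$ has probability tending to one. We work on this event.

From $\hat U_t=(U_t-a(Z_t))/(1+b(Z_t))$ we get $|\hat U_t-U_t|\le2\eta\max(1,|U_t|)$. The maps $u\mapsto u\pm2\eta\max(1,|u|)$ are increasing, so the bound carries over to order statistics:
\[
|\hat U_{[j]}-U_{[j]}|\le2\eta U_{[j]},\qquad1\le j\le\lambda_1 .
\]
A new residual with covariate $z$ exceeds $\hat U_{[j]}$ if and only if the underlying $U$ exceeds $c_j(z)=a(z)+(1+b(z))\hat U_{[j]}$. We have $|c_j(z)-U_{[j]}|\le4\eta U_{[j]}$, and therefore $c_j(z)\ge u_0$ and $|\log(c_j(z)/U_{[j]})|\le8\eta$. By (A2), $0\le(\log H)'(u)\le C/u$ on $[u_0,\infty)$. Consequently, for all $z$ and $1\le j\le\lambda_1$,
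\[
|H(c_j(z))-H(U_{[j]})|\le(e^{8C\eta}-1)H(U_{[1]})=:\epsilon_n .
\]
The variable $H(U_{[1]})$ is the maximum of $n$ independent standard exponentials, so (A3) gives $\epsilon_n=O_P(n^{-1/2}\log n)$.

The ratio of $1-\Psi(c_j(z))$ to $1-\Psi(U_{[j]})$ thus lies in $[e^{-\epsilon_n},e^{\epsilon_n}]$. Take $j=\lambda_{R(z)}$ and integrate with respect to $G$, noting that points with $j=0$ contribute to neither rate. This shows that $\tilde W_\lambda/W_\lambda$ lies in the same interval.

The rule $\lambda^*(\lfloor\alpha N^2\rfloor)$ has $\lambda_1=O(n\sqrt\alpha)=o(n)$. The second assertion follows from the risk computed in the proof of Corollary~\ref{cor:rate} and Markov's inequality.
\end{proof}

\end{document}
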